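\documentclass[twoside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\gs}{\gamma_\star}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Log}{Log}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{The minimax exponent for the mark density\\ of a band-limited shot-noise process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pileup makes the energy spectrum of a radioactive source harder to measure as the count rate grows. We determine by how much, for a detector of finite bandwidth. The data are $n$ samples, taken at or above the Nyquist rate, of a Poisson shot noise with known intensity $\lambda$. The impulse response is a known Schwartz function whose Fourier transform is nonzero exactly on $(-\pi B,\pi B)$. The marks lie in a compact subinterval of $(0,\infty)$ and have an $s$-H\"older density. We prove that the minimax risk for this density, in every $L^p$ norm, is $n^{-s/(2s+1+\gs)+o(1)}$. Here $\gs=0$ if $\lambda\le B/2$, and otherwise $\gs$ is the root of
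\[
\int_0^\infty\frac{e^{-2\gamma x}}{\cosh x}\,dx=\frac{\pi B}{4\lambda}\;.
\]
The exponent thus has a phase transition at one pulse per two Nyquist intervals and does not depend on the shape of the pulse. We also determine it under additive Gaussian noise of polynomially small variance. The lower bound applies to the whole dependent sample, even when it is observed without noise.
\end{abstract}

\section{Introduction}

A gamma spectrometer converts every absorbed photon into an electrical pulse whose height is proportional to the deposited energy. The distribution of these heights is the signature of the radioactive source \cite{knoll}. At a high count rate the pulses overlap, and their heights can no longer be read from the recorded signal. This is the \emph{pileup} problem. A correction algorithm bounds the damage from above, but does not tell how much of it is unavoidable. Our purpose is to compute the unavoidable loss in the rate of convergence, at every count rate, for a detector of finite bandwidth.

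Taking the sampling period as the unit of time, we model the record by
\begin{equation}\label{eq:model}
X_j=\sum_k Y_k\,h(j-T_k)+\sigma_n\varepsilon_j\;,\qquad j=1,\dots,n\;,
\end{equation}
where $h$ is the impulse response and the following holds.
\begin{enumerate}[label=(\textsf{SN}-\arabic*),leftmargin=4em]
\item\label{sn1} The times $T_k$ form a Poisson process on $\R$ with intensity $\lambda>0$. The marks $Y_k$ are i.i.d.\ with a density $\theta$ supported in $[a,b]$, where $0<a<b$. The $\varepsilon_j$ are i.i.d.\ standard Gaussian, and these three families are independent. The noise level is $\sigma_n=n^{-\tau}$ with $\tau\in(0,\infty]$, where $\tau=\infty$ means $\sigma_n=0$.
\end{enumerate}
The density $\theta$ is to be estimated, all other parameters being known.

Ilhe, Moulines, Roueff and Souloumiac \cite{imrs} studied the noiseless model with $h(t)=e^{-\alpha t}\1_{t\ge0}$. They inverted a relation between $\theta$ and the characteristic function of $X_1$, and gave a polynomial upper bound whose exponent deteriorates as $\lambda/\alpha$ grows. They attributed this deterioration to pileup and conjectured that their rate is optimal. A spline method was proposed in \cite{irms}. Related estimators exist for Ornstein--Uhlenbeck processes \cite{jvv} and for L\'evy-driven moving averages \cite{bpw,krsw}. For a special family of kernels and a driving process with a Gaussian part, \cite{bop} gives logarithmic upper and lower bounds. A different observation scheme, based on the durations and energies of clusters of pulses, is treated in \cite{mrst}.

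The estimators of \cite{imrs,irms,jvv,bpw,krsw,bop} use the marginal law of the process. A minimax theory has to deal with the joint law, because neighbouring samples can be combined so as to cancel overlapping pulses. This separates the problem from that of a L\'evy process, whose increments are independent \cite{nr}. We know of no earlier result identifying an intensity-dependent minimax exponent for a sampled shot noise.

We obtain such a result for the following responses. We write $\F g(u)=\int e^{iux}g(x)\,dx$.
\begin{enumerate}[label=(\textsf{SN}-\arabic*),leftmargin=4em,resume]
\item\label{sn2} The response $h$ is a real Schwartz function, and there is $B\in(0,1]$ such that $\F h(u)\neq0$ if and only if $|u|<\pi B$.
\end{enumerate}
An example is the exponential pulse of \cite{imrs} followed by a smooth anti-aliasing filter with pass band $(-\pi B,\pi B)$. Exact band limitation is the usual idealization of such a filter, and is not compatible with causality. The ratio $\lambda/B$ is the mean number of pulses per Nyquist interval. Set
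\begin{equation}\label{eq:gamma}
\Gamma(\gamma)=\frac4\pi\int_0^\infty\frac{e^{-2\gamma x}}{\cosh x}\,dx\;,\qquad
\gs=\inf\{\gamma>0:\ \lambda\Gamma(\gamma)<B\}\;.
\end{equation}
The function $\Gamma$ decreases strictly from $2$ to $0$, so $\gs>0$ if and only if $\lambda>B/2$. Under \ref{sn1}--\ref{sn2}, we show that the minimax risk over an $s$-H\"older ball of sufficiently large radius is
\[
n^{o(1)}\,\max\big\{n^{-s/(2s+1+\gs)},\ \sigma_n^{\,s}\big\}\;.
\]

The threshold $B/2$ is suggested by a count of degrees of freedom, two per pulse against $B$ per unit of time, as in sampling at the rate of innovation \cite{vmb}. Stable recovery of spike trains under deterministic bounds on their local density is studied in \cite{donoho,mc}. Above the threshold such bounds fail at typical times, and the information on the fine structure of $\theta$ comes from rare stretches in which the arrivals are sparse. Large holes are known to prevent a Poisson process from being a set of stable sampling \cite{bg}. Here we need the exact large deviation cost of all favourable configurations, and empty holes turn out not to be the best ones. Informally, a fraction $\epsilon^{\gs}$ of the pulses can be measured with accuracy $\epsilon$, and the other pulses say nothing about $\theta$ at that scale.

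Section~\ref{sec:main} derives an inversion formula, builds the estimator and states the minimax theorem. Section~\ref{sec:values} evaluates the exponent. Section~\ref{sec:poisson} states the two results on band-limited functions and Poisson processes on which the theorem rests. Section~\ref{sec:proofs} contains the proofs, apart from a lemma on canonical products which is in the appendix.

\section{Main result}\label{sec:main}

\subsection{Inversion formula}

Let $\B_v$ be the space of entire functions of exponential type at most $v$ that are real and bounded on $\R$. Such a function satisfies $|g(z)|\le\|g\|_\infty e^{v|\im z|}$ and $\|g'\|_\infty\le v\|g\|_\infty$, and its spectrum lies in $[-v,v]$.

Fix $B_0\in(0,B)$. Let $\tilde h$ be a real Schwartz function with $\F\tilde h=1/\F h$ on $[-\pi B_0,\pi B_0]$. For a rapidly decreasing $g\in\B_{\pi B_0}$, put $a_t(g)=\int g(x)\tilde h(x-t)\,dx$. The function $t\mapsto a_t(g)h(t-x)$ has its spectrum in $(-2\pi,2\pi)$, so Poisson summation gives
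\begin{equation}\label{eq:sampling}
\sum_{j\in\mathbb Z}a_j(g)\,h(j-x)=\int a_t(g)\,h(t-x)\,dt=g(x)\;,\qquad x\in\R\;.
\end{equation}
Linear combinations of the samples therefore give access to the sums $\sum_kY_k\,g(T_k)$.

We take $g=f^2$ and $g=x^{2m}f^2$, where $m$ is an integer, and minimize each sum over filters $f$ that are almost equal to $1$ on a short interval $[-w,w]$. This is the principle of Capon's filter \cite{capon}. The pulses in $[-w,w]$ contribute almost the same amount whatever the filter. The two minima are thus close to
\[
\tilde Z=\sum_{|T_k|\le w}Y_k+Z^\circ\qquad\text{and}\qquad
\tilde R=\sum_{|T_k|\le w}Y_kT_k^{2m}+R^\circ\;,
\]
where $(Z^\circ,R^\circ)$ is independent of the pulses in $[-w,w]$. The variable $Z^\circ$ is the residual pileup, and a small value of $\tilde R$ certifies that it is small. Selecting on $\tilde R$ biases the marks, but for an exponential weight the bias is explicit.

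\begin{prop}\label{prop:inv}
Let $\beta>0$ and let $(W^\circ,Z^\circ)$ be independent of the pulses in $[-w,w]$, with $W^\circ\ge0$ bounded. Put $W=W^\circ\exp(-\beta\sum_{|T_k|\le w}Y_kT_k^{2m})$. Then
\begin{equation}\label{eq:inv}
\E\big[We^{iu\tilde Z}\big]=e^{-2\lambda w}\,\E\big[W^\circ e^{iuZ^\circ}\big]\,e^{\F(\omega\theta)(u)}\;,\qquad
\omega(y)=\lambda\int_{-w}^we^{-\beta yx^{2m}}dx\;.
\end{equation}
\end{prop}
\begin{proof}
The expectation factorizes by independence. By the exponential formula for Poisson processes, the factor of the pulses in $[-w,w]$ is $\exp\big(\lambda\int_{-w}^w\int(e^{-\beta yx^{2m}+iuy}-1)\theta(y)\,dy\,dx\big)$.
\end{proof}

After taking logarithms and inverting the Fourier transform at a suitable resolution, the first two factors in \eqref{eq:inv} contribute only near $y=0$. On $[a,b]$ there remains $\omega\theta$.

\subsection{Nonparametric estimation}

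For $s,L>0$, let $\Theta(s,L)$ be the set of densities supported in $[a,b]$ with $\|\theta\|_{C^s}\le L$. Here $\|\theta\|_{C^s}$ is the sum of the uniform norms on $\R$ of the derivatives of orders $0,\dots,k=\lceil s\rceil-1$ and of the $(s-k)$-H\"older constant of $\theta^{(k)}$. Let $\theta_0$ be the density proportional to $\exp(-1/((y-a)(b-y)))$ on $(a,b)$. The minimax risk is
\[
\mathcal R_n(p)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta(s,L)}\E_\theta\|\hat\theta-\theta\|_{L^p[a,b]}\;,
\]
where the infimum is over all estimators based on $X_1,\dots,X_n$.

To define our estimator, choose $\gamma>\gs$ and $B_0\in(\lambda\Gamma(\gamma),B)$. Put $\kappa=\min\{\tau,1/(2s+1+\gamma)\}$, choose an integer $m>6/\kappa$, and set
\begin{equation}\label{eq:tuning}
\beta=n^{\kappa-3/m},\quad \delta_n=n^{-\kappa+6/m},\quad w=n^{-1/m^2},\quad J=\lceil n^{1/m}\rceil,\quad N=\lfloor n/(4J)\rfloor\;.
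\end{equation}
The class of filters is
\[
\mathcal C_n=\Big\{f\in\B_{\pi B_0/2}:\ |f(x)|\le n^{1/m}e^{-|x|^{1/2}}\text{ on }\R,\quad |f-1|\le n^{-8}\text{ on }[-w,w]\Big\}\;.
\]
We shall see that it is nonempty for large $n$. For $1\le i\le N$, let $t_i=(4i-2)J$ and $\langle X,g\rangle_i=\sum_{|j|\le J}a_j(g)X_{t_i+j}$. Define
\[
Z_i=\inf_{f\in\mathcal C_n}\langle X,f^2\rangle_i\;,\qquad
R_i=\inf_{f\in\mathcal C_n}\langle X,x^{2m}f^2\rangle_i\;,\qquad
\hat\varphi_n(u)=\frac1N\sum_{i=1}^Ne^{-\beta R_i+iuZ_i}\;.
\]
Let $K$ be a smooth, real, even function supported in $[-1,1]$ and equal to $1$ near $0$. For $y\in[a,b]$, let $\hat\theta_n(y)$ be the point of $[0,L]$ nearest to
\begin{equation}\label{eq:estim}
\frac1{2\pi\,\omega(y)}\int e^{-iuy}\,K(\delta_nu)\,\Log\hat\varphi_n(u)\,du\;,
\end{equation}
where $\Log$ is the principal logarithm. If $\re\hat\varphi_n$ is not positive throughout $[-1/\delta_n,1/\delta_n]$, we set $\hat\theta_n=0$. The last step is the kernel decompounding estimator of \cite{egs}, applied to a weighted empirical characteristic function.

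\begin{theorem}\label{thm:main}
Assume \ref{sn1}--\ref{sn2}. Let $s>0$, $L>\|\theta_0\|_{C^s}$ and $1\le p\le\infty$. Then
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac{\log\mathcal R_n(p)}{\log n}=-\min\Big\{\frac{s}{2s+1+\gs}\,,\ s\tau\Big\}\;.
\end{equation}
The estimator \eqref{eq:estim} approaches this exponent as $\gamma\downarrow\gs$ and $m\to\infty$. More precisely, for each choice of its parameters there is $C$ such that, for all large $n$,
\begin{equation}\label{eq:upper}
\sup_{\theta\in\Theta(s,L)}\E_\theta\|\hat\theta_n-\theta\|_{L^\infty[a,b]}\le C\,n^{-s\kappa+(6s+1)/m}\;.
\end{equation}
\end{theorem}
\begin{proof}
The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.
\end{proof}

\begin{remark}
Without noise and for $\lambda\le B/2$, the exponent is the one available from a direct sample of the marks. For every $\lambda>B/2$ it is strictly smaller, but still positive. It depends on $h$ only through $B$, so that no shaping of the pulse within its band can improve it. Noise does not affect it as long as $\sigma_n\le n^{-1/(2s+1+\gs)}$.
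\end{remark}

\begin{remark}
The lower bound uses only that $h$ is a real Schwartz function with spectrum in $[-\pi B,\pi B]$. It remains valid if $\F h$ has zeros in the band, or if $B>1$.
\end{remark}

\begin{remark}
We do not identify the factor $n^{o(1)}$. The unfiltered exponential response is not band-limited, so the theorem does not decide the particular rate conjectured in \cite{imrs}. It answers, for all responses satisfying \ref{sn2}, the question behind that conjecture: whether the exponent must deteriorate with the intensity, and by how much.
\end{remark}

\section{Values of the exponent}\label{sec:values}

Expanding $1/\cosh x$ in powers of $e^{-x}$ gives
\[
\Gamma(\gamma)=\frac8\pi\sum_{k\ge0}\frac{(-1)^k}{2\gamma+2k+1}\;,
\]
from which Table~\ref{tab} follows.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Pulses per Nyquist interval, $\lambda/B$ & $\gs$ & Noiseless rate for $s=2$\\
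\hline
at most $1/2$ & $0$ & $n^{-2/5}$\\
$\pi/(4\log2)\approx1.13$ & $1/2$ & $n^{-4/11}$\\
$\pi/(8-2\pi)\approx1.83$ & $1$ & $n^{-1/3}$\\
$3\pi/(6\pi-16)\approx3.31$ & $2$ & $n^{-2/7}$\\
\hline
\end{tabular}
\caption{Minimax rates, up to a factor $n^{o(1)}$.}\label{tab}
\end{table}

We have $\Gamma'(0)=-16\,\mathsf G/\pi$, where $\mathsf G$ is Catalan's constant. The inequalities $1-x^2/2\le1/\cosh x\le1$ give $1-1/(4\gamma^2)\le\pi\gamma\Gamma(\gamma)/2<1$. Hence
\[
\gs\sim\frac{\pi}{8\,\mathsf G}\Big(\frac{2\lambda}B-1\Big)\quad\text{as }\frac\lambda B\downarrow\frac12\;,\qquad
\gs=\frac{2\lambda}{\pi B}+O\Big(\frac B\lambda\Big)\quad\text{as }\frac\lambda B\to\infty\;.
\]
The applications described in \cite{imrs} have between $10$ and $100$ arrivals per sample. With $B=1$, this corresponds to values of $\gs$ between about $6.3$ and $63.7$. These statements are asymptotic. The tuning \eqref{eq:tuning} is designed for the proof, and we report no simulation.

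\section{Band-limited functions on a Poisson set}\label{sec:poisson}

The marks play no role in this section. The question is how small a band-limited function can be on a Poisson set when it equals $1$ at the origin. The first theorem supplies the filters used by the estimator.

\begin{theorem}\label{thm:filter}
Let $(T_k)$ be a Poisson process with intensity $\lambda$. Let $\gamma>0$, $B_0>\lambda\Gamma(\gamma)$, and let $M\ge1$ be an integer. There is $C$ such that, on an event of probability at least $\beta^{-\gamma-o(1)}$ as $\beta\to\infty$, some $f\in\B_{\pi B_0/2}$ satisfies $f(x)=1+O(x^M)$ at the origin and
\[
|f(x)|\le e^{C\sqrt{\log\beta}-|x|^{1/2}}\quad(x\in\R)\;,\qquad
\sum_k(1+|T_k|)^Mf(T_k)^2\le\frac1\beta\;.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:filter}.
\end{proof}

The second theorem goes in the opposite direction. It says that a change in the height of a pulse at the origin can be imitated exactly by changing the heights and the times of other pulses.

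\begin{theorem}\label{thm:interp}
Let $\mathcal S$ be a Poisson process with intensity $\lambda$, and let $\gamma,B>0$ satisfy $\lambda\Gamma(\gamma)>B$. There exist constants $\eta,C>0$ and a measurable function $D=D(\mathcal S)\ge1$, with $\E D^\gamma<\infty$, having the following property. Whenever $D<\infty$, the set $\mathcal S$ contains an $8\eta$-separated sequence $(s_k)$ such that, for every complex sequence $\mathbf t=(t_k)$ with $|t_k-s_k|<2\eta$ and every $g\in\B_{\pi B}$,
\begin{equation}\label{eq:interp}
g(0)=\sum_k\big(c_k(\mathbf t)\,g(t_k)+\bar c_k(\mathbf t)\,g'(t_k)\big)\;,\qquad
|c_k(\mathbf t)|+|\bar c_k(\mathbf t)|\le CDe^{-|s_k|^{1/2}}\;.
\end{equation}
The two families of coefficients $c_k$ and $\bar c_k$ do not depend on $g$ and are holomorphic in any finite set of the variables $t_j$. They are real when $\mathbf t$ is real.
\end{theorem}
\begin{proof}
See Section~\ref{sec:interp}.
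\end{proof}

The two constructions also identify $\gs$ as the small-ball exponent of the Christoffel function of a Poisson process.

\begin{coro}\label{coro}
Let $(T_k)$ be a Poisson process with intensity $\lambda$, let $B>0$, and put $\Lambda=\inf\{\sum_kf(T_k)^2:\ f\in\B_{\pi B/2},\ f(0)=1\}$. Then $\PP(\Lambda\le\epsilon)=\epsilon^{\gs+o(1)}$ as $\epsilon\to0$.
\end{coro}

\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the fixed parameters, but not on $n$, $\beta$, $\theta$ or the realization.

\subsection{Preliminary results on logarithmic potentials}

For a bounded measurable function $\nu$ on $\R$ and $z\in\C$, let
\[
U\nu(z)=\int k_z(t)\,\nu(t)\,dt\;,\qquad k_z(t)=\log\Big|1-\frac zt\Big|+\frac{t\re z}{1+t^2}\;.
\]
Note that $k_z\in L^1(\R)$. If $\nu$ is even, then $U\nu(z)=\int_0^\infty\log|1-z^2/t^2|\,\nu(t)\,dt$. We shall use the elementary identity
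\begin{equation}\label{eq:elem}
\int_0^\infty\log\Big|\frac{v^2+r^2-z^2}{v^2+r^2}\Big|\,dv=\pi\big(\re\sqrt{r^2-z^2}-r\big)\;,\qquad r\ge0\;,
\end{equation}
where the square root has nonnegative real part. In particular $U1(z)=\pi|\im z|$. For $\mu>0$ and $r\ge0$, put $I_\mu(r)=r\log(r/\mu)-r+\mu$ and
\begin{equation}\label{eq:legendre}
I_\mu^-(r)=\sup_{x\ge0}\{\mu(1-e^{-x})-rx\}=I_\mu(r)\1_{r<\mu}\;.
\end{equation}

The following inequality is the source of the constant in the lower bound. Its proof is a subordination argument in the manner of Littlewood.

\begin{prop}\label{prop:sharp}
Let $z_1,\dots,z_l\in\C$ and let $\mu_1,\dots,\mu_l>0$ satisfy $\sum\mu_j=1$ and $\sum\mu_j\re z_j=0$. Put $G(t)=\sum\mu_j\log|1-z_j/t|$. Then, for every $\gamma>0$,
\[
\int_\R\big(1-e^{-2\gamma G_+(t)}\big)\,dt\ \ge\ \gamma\Gamma(\gamma)\int_\R G_+(t)\,dt\;.
\]
\end{prop}
\begin{proof}
The function $G$ is integrable, since it is $O(t^{-2})$ at infinity. Let $\phi$ be the odd function equal to $1-e^{-2\gamma x}$ for $x\ge0$. Put $c_\gamma=\gamma\Gamma(\gamma)$ and $\Psi(x)=\phi(x_+)-c_\gamma x_+$. We must show that $\int\Psi(G)\ge0$.

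For $|v|<\pi/2$, consider the even probability density
\[
q_v(t)=\frac1\pi\re\frac1{\cosh(t+iv)}=\frac{\cos v\cosh t}{\pi(\sinh^2t+\cos^2v)}\;.
\]
The function $P(x+iv)=\int\phi(t)q_v(x-t)\,dt$ is harmonic in the strip $|v|<\pi/2$ and vanishes for $x=0$. Concavity of $\phi$ on $\R_+$ and oddness give $\phi(x+t)+\phi(x-t)\le2\phi(x)$ for $x\ge0$ and all $t$. Hence $P(x+iv)\le\phi(x)$ for $x\ge0$.

The mass $\int_{-r}^rq_v=\frac2\pi\arctan(\sinh r/\cos v)$ is smallest at $v=0$, and $\phi'(t)$ decreases with $|t|$. Therefore
\[
\partial_xP(iv)=\int\phi'q_v\ \ge\ \int\phi'q_0=c_\gamma\;.
\]
It follows that $\tilde P(x+iv)=(P(x+iv)-c_\gamma x)\1_{x>0}$ is continuous and subharmonic in the strip. It satisfies $\tilde P(x+iv)\le\Psi(x)\le1$ everywhere, and $\tilde P(x+iv)\ge-Cx^2$ on each compact subset.

Conjugating some of the $z_j$ does not change $G$, so we may assume that $\alpha_j=\arg z_j\in[-\pi,0]$. If $z_j=0$ we take $\alpha_j=-\pi/2$. For $\im\zeta>0$ we have $\arg(1-z_j/\zeta)\in(\alpha_j,\alpha_j+\pi)$. Indeed, for $z_j\ne0$ this open half-plane contains $-z_j/\zeta$, and its closure contains $1$. Put $\bar\alpha=\sum\mu_j\alpha_j$. Then $\bar\alpha\in(-\pi,0)$, because $\sum\mu_j\re z_j=0$. The holomorphic function
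\[
W(\zeta)=\sum_j\mu_j\Log(1-z_j/\zeta)-i(\bar\alpha+\pi/2)
\]
maps the upper half-plane into the strip. Its real part has boundary values $G$, outside a finite set. Thus $\tilde P\circ W$ is subharmonic and bounded above, and it is dominated by the Poisson integral of $\Psi(G)$:
\[
\pi y\,\tilde P(W(iy))\le\int\frac{y^2}{t^2+y^2}\,\Psi(G(t))\,dt\;,\qquad y>0\;.
\]
As $y\to\infty$, the point $W(iy)$ tends to an interior point of the strip and $\re W(iy)=O(1/y)$. The left side is then at least $-C/y$, and the right side tends to $\int\Psi(G)$.
\end{proof}

By duality, we obtain a density below a prescribed constraint whose potential is large everywhere. Potentials of constrained densities are a standard tool for polynomials on discrete sets \cite{rakh,ds}.

\begin{prop}\label{prop:major}
Let $\gamma,\lambda_0>0$. Let $\rho\ge0$ be bounded and measurable, with $\mathcal I=\int I_{\lambda_0}^-(\rho(t))\,dt<\infty$. Let $\nu_0$ be measurable with $0\le\nu_0\le\lambda_0\Gamma(\gamma)$. Then there exist a function $\nu$ with $0\le\nu\le2\rho$ and a real number $\alpha$ such that
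\begin{equation}\label{eq:major}
U\nu(z)+\alpha\re z\ \ge\ U\nu_0(z)-\mathcal I/\gamma-1\;,\qquad z\in\C\;.
\end{equation}
\end{prop}
\begin{proof}
The set of admissible $\nu$ is weak-$*$ compact, and $\nu\mapsto U\nu(z)$ is weak-$*$ continuous. The constraints at $z=\pm1$ confine $\alpha$ to a compact interval. It is therefore enough to satisfy \eqref{eq:major} at finitely many points $z_j$.

Suppose that this is impossible. Then the convex set of vectors $(U(\nu-\nu_0)(z_j)+\alpha\re z_j)_j$ misses the open orthant in which all coordinates exceed $-\mathcal I/\gamma-1$. Separation gives a probability vector $(\mu_j)$ such that
\[
\sum_j\mu_j\big(U(\nu-\nu_0)(z_j)+\alpha\re z_j\big)\le-\mathcal I/\gamma-1\qquad\text{for all }\nu\text{ and }\alpha\;.
\]
Since $\alpha$ is arbitrary, $\sum\mu_j\re z_j=0$. The left side thus equals $\int G\,(\nu-\nu_0)$, with $G$ as in Proposition~\ref{prop:sharp}. Take $\nu=2\rho\1_{G>0}$. Using \eqref{eq:legendre} with $x=2\gamma G_+$, and then Proposition~\ref{prop:sharp}, we get
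\[
\gamma\int G\nu\ \ge\ \lambda_0\int(1-e^{-2\gamma G_+})-\mathcal I\ \ge\ \gamma\lambda_0\Gamma(\gamma)\int G_+-\mathcal I\ \ge\ \gamma\int G\nu_0-\mathcal I\;.
\]
This is a contradiction.
\end{proof}

To pass from densities to sequences, we call \emph{blocks} the intervals $[j^2,(j+1)^2)$, $j\ge0$, and their reflections about $0$. Given a bounded $\nu\ge0$, put $F(t)=\frac12|\int_0^t\nu|$. For a block $A$ with endpoints $t',t''$, where $|t'|<|t''|$, define
\begin{equation}\label{eq:round}
n_A(\nu)=\lfloor F(t'')\rfloor-\lfloor F(t')\rfloor\;,\qquad\text{so that}\qquad\Big|n_A(\nu)-\frac12\int_A\nu\Big|<1\;.
\end{equation}
Lemma~\ref{lem:atom} shows that a canonical product $Q$ with $n_A(\nu)$ zeros in each block has $2\log|Q|$ close to $U\nu$.

\subsection{Proof of Theorem~\ref{thm:filter}}\label{sec:filter}

\paragraph{The optimal profile.} For $0<|t|\le1$, let $G(t)=\operatorname{arcosh}(1/|t|)$ and
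\[
\rho(t)=\lambda e^{-2\gamma G(t)}=\lambda\Big(\frac{|t|}{1+\sqrt{1-t^2}}\Big)^{2\gamma}\;,\qquad\rho(0)=0\;.
\]
For $0\le r\le1$, put
\[
\Phi(r)=\frac4\pi\int_0^{\pi/2}\rho(r\sin v)\,dv=\frac4\pi\int_0^r\frac{\rho(t)\,dt}{\sqrt{r^2-t^2}}\;.
\]
This function is continuous and increasing, with $\Phi(0)=0$. The substitution $t=1/\cosh x$ gives $\Phi(1)=\lambda\Gamma(\gamma)$, which we denote by $B_1$. Define
\[
\nu(t)=\int_0^{\min(|t|,1)}\frac{|t|}{\sqrt{t^2-r^2}}\,d\Phi(r)\;,\qquad E=\pi\int_0^1r\,d\Phi(r)>0\;.
\]
For $0<t\le1$, Abel's computation gives
\[
\int_0^t\nu=\int_0^t\sqrt{t^2-r^2}\,d\Phi(r)=\int_0^t\frac{r\,\Phi(r)\,dr}{\sqrt{t^2-r^2}}=2\int_0^t\rho\;.
\]
Thus $\nu=2\rho$ almost everywhere on $[-1,1]$. Since $t/\sqrt{t^2-r^2}$ decreases in $t$, we also have $\nu\le2\lambda$ outside $[-1,1]$.

By Fubini's theorem, $E=\pi B_1-\pi\int_0^1\Phi=\pi B_1-4\int_0^1\rho G$. Moreover, $\int_{-1}^1(1-e^{-2\gamma G})=\pi\gamma\Gamma(\gamma)$. Hence
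\begin{equation}\label{eq:cost}
\int_{-1}^1I_\lambda(\rho)=\int_{-1}^1\big(\lambda(1-e^{-2\gamma G})-2\gamma\rho G\big)=\gamma E\;.
\end{equation}

Let $\ell$ be a large perfect square and put $\nu_\ell(t)=\nu(t/\ell)$. The substitution $v^2=t^2-r^2\ell^2$ and \eqref{eq:elem} give
\[
U\nu_\ell(z)=\pi\int_0^1\big(\re\sqrt{r^2\ell^2-z^2}-r\ell\big)\,d\Phi(r)\;.
\]
For $z=x+iy$ we have $|r^2-z^2|^2=(x^2+y^2-r^2)^2+4r^2y^2$. Since $2(\re\sqrt\zeta)^2=|\zeta|+\re\zeta$, it follows that $(\re\sqrt{r^2-z^2})^2\le(r^2-x^2)_++y^2+r|y|$. Therefore
\begin{equation}\label{eq:Ubound}
U\nu_\ell(z)\le\pi B_1\big(|y|+\sqrt{\ell|y|}\big)-E\ell\,\1_{|x|\ge\ell}\;.
\end{equation}

\paragraph{The event.} We require that each of the $2\sqrt\ell$ blocks $A\subset[-\ell,\ell]$ contain exactly $n_A(\nu_\ell)$ arrival times, and that
\[
\sum_{|T_k|\ge\ell}(1+|T_k|)^Me^{-2|T_k|^{1/2}}\le1\;.
\]
The last condition is independent of the others, and its probability tends to $1$. By Stirling's bound, a block $A$ contains exactly $k$ points with probability at least $e^{-|A|I_\lambda(k/|A|)}/(e\sqrt{k+1})$. By \eqref{eq:round}, \eqref{eq:cost} and the uniform continuity of $\rho$ and of $I_\lambda$ on bounded sets, the event has probability at least $\exp(-\gamma E\ell-o(\ell))$.

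\paragraph{The filter.} On this event, take the arrival times in $(-\ell,\ell)$ and add $n_A(\nu_\ell)$ arbitrary points in each remaining block. For large $\ell$ none of these points lies in $(-1,1)$, because $\rho(0)=0$. Let $Q$ be the product given by Lemma~\ref{lem:atom}. As $|Q(x+iy)|$ increases with $|y|$, that lemma and \eqref{eq:Ubound} show that $Q$ has exponential type at most $\pi B_1/2$ and that
\[
2\log|Q(x+iy)|\le C\sqrt\ell+C|x|^{2/3}-E\ell\,\1_{|x|\ge\ell}\;,\qquad|y|\le1\;.
\]
Let $\chi(z)=\prod_{j\ge1}\sin(\epsilon j^{-5/4}z)/(\epsilon j^{-5/4}z)$, with $\epsilon>0$ so small that its type is at most $\pi(B_0-B_1)/2$. On $\R$ we have $|\chi(x)|\le Ce^{-c|x|^{4/5}}$.

Let $P$ be the Taylor polynomial of degree $M-1$ of $1/(Q\chi)$ at $0$. Since $Q\chi$ equals $1$ at $0$ and is bounded by $e^{C\sqrt\ell}$ on the unit disc, the coefficients of $P$ are bounded by $e^{C\sqrt\ell}$. The function $f=Q\chi P$ belongs to $\B_{\pi B_0/2}$, equals $1+O(x^M)$ at $0$, and vanishes at the arrival times in $(-\ell,\ell)$. For some constant $C_1$,
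\[
f(x)^2\le\exp\big(C_1\sqrt\ell-2|x|^{1/2}-E\ell\,\1_{|x|\ge\ell}\big)\;,\qquad x\in\R\;.
\]
Take for $\ell$ the least perfect square with $E\ell-C_1\sqrt\ell\ge\log\beta$. Then $E\ell\sim\log\beta$, and all the assertions follow.\qed

\subsection{Proofs of Theorem~\ref{thm:interp} and Corollary~\ref{coro}}\label{sec:interp}

\paragraph{The cost of a configuration.} Choose $\lambda_0<\lambda$ with $\lambda_0\Gamma(\gamma)>B$. For an integer $q$, cut $\R$ into the cells $[j/q,(j+1)/q)$. Call a cell \emph{occupied} if it contains a point of $\mathcal S$ at distance at least $4\eta$ from both of its ends. The cells are occupied independently, each with probability $\lambda'/q$, where $\lambda'=q(1-e^{-\lambda(1/q-8\eta)})$. We fix $q$ large, and then $\eta$ small, so that $\lambda'>\lambda_0$.

Let $N_A$ be the number of occupied cells in the block $A$. Put $\rho=N_A/|A|$ on $A$, so that $\rho\le q$, and
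\[
\mathcal I=\int I^-_{\lambda_0}(\rho)=\sum_A|A|\,I^-_{\lambda_0}(N_A/|A|)\;.
\]
For $x\ge0$ we have $\E e^{-xN_A}\le\exp(-\lambda'|A|(1-e^{-x}))$. Hence $\PP(N_A=k)\le e^{-|A|I^-_{\lambda'}(k/|A|)}$. For $r<\lambda_0$,
\[
I^-_{\lambda'}(r)-I^-_{\lambda_0}(r)=\lambda'-\lambda_0-r\log(\lambda'/\lambda_0)\ \ge\ I_{\lambda'}(\lambda_0)>0\;.
\]
Since $I^-_{\lambda_0}$ vanishes on $[\lambda_0,\infty)$, independence of the blocks yields
\begin{equation}\label{eq:expmoment}
\E e^{\mathcal I}\le\prod_A\big(1+(\lambda_0|A|+1)e^{-c|A|}\big)<\infty\;.
\end{equation}

\paragraph{A large canonical product.} Suppose that $\mathcal I<\infty$, and let
\[
\nu_0(t)=B+(\lambda_0\Gamma(\gamma)-B)\min(1,|t|^{-1/4})\;.
\]
For $\im z\ge0$ we have
\[
\int_0^\infty\log\Big|1-\frac{z^2}{t^2}\Big|\,t^{-1/4}dt=\frac{4\pi}{3\sin(3\pi/8)}\re\big((-iz)^{3/4}\big)\ \ge\ c|z|^{3/4}\;.
\]
Truncating the weight at $1$ lowers this integral by at most $C\log(2+|z|)$. Thus $U\nu_0(z)\ge\pi B|\im z|+c|z|^{3/4}-C$ on $\C$.

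Let $\nu\le2\rho$ be given by Proposition~\ref{prop:major}. By \eqref{eq:round}, $n_A(\nu)\le N_A$. In each block we can therefore select $n_A(\nu)$ occupied cells, and in each of them one point of $\mathcal S$ at distance at least $4\eta$ from the ends. The selected points $s_k$ are $8\eta$-separated, and $|s_k|\ge4\eta$. By \eqref{eq:major} and Lemma~\ref{lem:atom}, there is a real $\alpha$ such that $Q(z)=e^{\alpha z}\prod_k(1-z/s_k)e^{z/s_k}$ satisfies
\begin{equation}\label{eq:Qlow}
2\log|Q(z)|\ge\pi B|\im z|+c|z|^{3/4}-\mathcal I/\gamma-C
\end{equation}
for $|\im z|\ge1$.

Let $\mathcal O$ be the set of points at distance at least $3\eta$ from every $s_k$. If $z=x+iy\in\mathcal O$ and $|y|<1$, then
\[
2\log|Q(x+i)/Q(z)|\le\sum_k\log(1+|z-s_k|^{-2})\le C\;.
\]
So \eqref{eq:Qlow} holds throughout $\mathcal O$.

Now let $|t_k-s_k|<2\eta$ and put $Q_{\mathbf t}(z)=e^{\alpha z}\prod_k(1-z/t_k)e^{z/s_k}$. Then
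\[
\frac{Q_{\mathbf t}(z)}{Q(z)}=\prod_k\frac{(t_k-z)s_k}{(s_k-z)t_k}=\prod_k\Big(1+\frac{z(t_k-s_k)}{(s_k-z)t_k}\Big)\;.
\]
On $\mathcal O$ each factor has modulus at least $2/9$. The logarithm of the modulus of the product is therefore at least $-C\sum_k|z|/(|s_k||s_k-z|)$, which is at least $-C\log(2+|z|)$ by separation. Consequently, for a large enough constant $C_2$ and $D=C_2e^{\mathcal I/\gamma}$,
\begin{equation}\label{eq:Qt}
|Q_{\mathbf t}(z)|^2\ge D^{-1}\exp\big(\pi B|\im z|+|z|^{1/2}\big)\;,\qquad z\in\mathcal O\;.
\end{equation}
The variable $D$ is measurable, and $\E D^\gamma<\infty$ by \eqref{eq:expmoment}.

\paragraph{The interpolation formula.} Let $g\in\B_{\pi B}$. Integrate $g(z)/(zQ_{\mathbf t}(z)^2)$ over large circles, indented so as to stay in $\mathcal O$. By \eqref{eq:Qt} these integrals tend to $0$, so the residues add up to $0$. The residue at the origin is $g(0)$, and the other poles are the double poles $t_k$. This gives \eqref{eq:interp} with
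\[
c_k(\mathbf t)=-\frac1{2\pi i}\oint_{|z-s_k|=3\eta}\frac{dz}{zQ_{\mathbf t}(z)^2}\;,\qquad
\bar c_k(\mathbf t)=-\frac1{2\pi i}\oint_{|z-s_k|=3\eta}\frac{(z-t_k)\,dz}{zQ_{\mathbf t}(z)^2}\;.
\]
The stated properties of the coefficients follow from these expressions and \eqref{eq:Qt}.\qed

\begin{proof}[Proof of Corollary~\ref{coro}]
For $\gamma>\gs$, Theorem~\ref{thm:filter} with $B_0=B$ gives $\PP(\Lambda\le\epsilon)\ge\epsilon^{\gamma+o(1)}$. For $0<\gamma<\gs$, apply the residue argument to $f(z)/(zQ(z))$ with $f\in\B_{\pi B/2}$. It expresses $f(0)$ as a combination of the $f(s_k)$, with coefficients bounded by $CD^{1/2}e^{-|s_k|^{1/2}/2}$. The Cauchy--Schwarz inequality gives $\Lambda\ge c/D$, whence $\PP(\Lambda\le\epsilon)\le C\epsilon^\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: the upper bound}\label{sec:upper}

We prove \eqref{eq:upper}, which implies the upper bound in \eqref{eq:main} for every $p$. Throughout, $n$ is large, $|u|\le1/\delta_n$, and $g$ stands for $f^2$ or $x^{2m}f^2$ with $f\in\mathcal C_n$.

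\paragraph{Reduction to independent windows.} For every $k$ we have $|a_j(g)|\le C_kn^{2/m}(1+|j|)^{-k}$. Since $J\ge n^{1/m}$, identity \eqref{eq:sampling} for $|x|<2J$ and the decay of $h$ for $|x|\ge2J$ give
\begin{equation}\label{eq:trunc}
\Big|\sum_{|j|\le J}a_j(g)h(j-x)-g(x)\1_{|x|<2J}\Big|\le Cn^{-8}(1+|x|)^{-2}\;.
\end{equation}
Let $\bar\varepsilon_j$ be $\varepsilon_j$ clipped to $[-\log n,\log n]$, and put $\mathcal E_i(g)=\sigma_n\sum_{|j|\le J}a_j(g)\bar\varepsilon_{t_i+j}$. Then $|\mathcal E_i(g)|\le1/\beta$, because $\tau\ge\kappa$. Define
\[
S_i(g)=\sum_{w<|T_k-t_i|<2J}Y_k\,g(T_k-t_i)+\mathcal E_i(g)\;,\qquad
Z_i^\circ=\inf_fS_i(f^2)\;,\qquad R_i^\circ=\inf_fS_i(x^{2m}f^2)\;,
\]
and
\[
\tilde Z_i=\sum_{|T_k-t_i|\le w}Y_k+Z^\circ_i\;,\qquad
\tilde R_i=\sum_{|T_k-t_i|\le w}Y_k(T_k-t_i)^{2m}+R^\circ_i\;.
\]
All infima over $\mathcal C_n$ can be restricted to a countable dense subset, so they are measurable. Put $W_i=e^{-\beta\tilde R_i}\1\{\beta R_i^\circ\le5\log n\}$. The pairs $(W_i,\tilde Z_i)$ are i.i.d., since they involve disjoint windows. Moreover $0\le W_i\le e$, since the marks are positive.

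Let $\Omega_n$ be the event on which $\max_j|\varepsilon_j|\le\log n$ and $\max_i\sum_kY_k(1+|T_k-t_i|)^{-2}\le n^2$. By the Gaussian tail bound and Markov's inequality, $\PP(\Omega_n^c)\le C/n$. On $\Omega_n$, \eqref{eq:trunc} and the flatness of the filters on $[-w,w]$ give $|Z_i-\tilde Z_i|+|R_i-\tilde R_i|\le Cn^{-6}$. As $\beta\le n$ and $|u|\le n$, we obtain on $\Omega_n$
\begin{equation}\label{eq:ideal}
|\hat\varphi_n(u)-\tilde\varphi(u)|\le Cn^{-5}\;,\qquad\text{where}\quad\tilde\varphi(u)=\frac1N\sum_{i=1}^NW_ie^{iu\tilde Z_i}\;.
\end{equation}

\paragraph{The mean.} Outside $[-w,w]$ we have $f^2\le w^{-2m}x^{2m}f^2$, and $w^{-2m}=n^{2/m}$. Hence
\[
-1/\beta\le Z_i^\circ\le n^{2/m}(R_i^\circ+1/\beta)+1/\beta\;.
\]
If $\beta R_i^\circ\le5\log n$, then $|Z_i^\circ|\le\epsilon_n:=7n^{2/m}\beta^{-1}\log n$, and $\epsilon_n=o(\delta_n)$. Proposition~\ref{prop:inv} now gives
\begin{equation}\label{eq:mean}
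\varphi:=\E\tilde\varphi=p_n\,(\F\mu)\,e^{\F\vartheta}\;,\qquad\vartheta=\omega\theta\;,\qquad
p_n=e^{-2\lambda w}\,\E\big[e^{-\beta R_1^\circ};\ \beta R_1^\circ\le5\log n\big]\;,
\end{equation}
where $\mu$ is a probability measure on $[-\epsilon_n,\epsilon_n]$. We have $\|\vartheta\|_1\le2\lambda w\to0$, so $\varphi/p_n\to1$ uniformly for $|u|\le1/\delta_n$. Each derivative of $\omega$ is bounded on $[a/2,\infty)$ uniformly in $n$, so $\|\vartheta\|_{C^s}\le C$. Also
\begin{equation}\label{eq:omega}
\omega(y)\ge c\min(w,\beta^{-1/(2m)})\ge cn^{-1/m}\;,\qquad y\in[a,b]\;.
\end{equation}

Apply Theorem~\ref{thm:filter} with $M=9m^2$ to the times $T_k-t_1$. The resulting filter satisfies $\|f^{(M)}\|_\infty\le C\|f\|_\infty\le n^{o(1)}$, so $|f-1|\le n^{-9+o(1)}$ on $[-w,w]$. It therefore belongs to $\mathcal C_n$, which is in particular nonempty. On the event of that theorem, $\beta R_1^\circ\le b+1$. Thus $p_n\ge\beta^{-\gamma}n^{-o(1)}$. Since $\delta_n=n^{3/m}/\beta$ and $\beta^{2s+1+\gamma}\le n$, we get
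\begin{equation}\label{eq:eff}
Np_n\delta_n\ge n^{1/m}\beta^{2s}\;.
\end{equation}
In particular $1/(p_n\delta_n)\le n$.

\paragraph{The fluctuations.} Put $r=\tilde\varphi/\varphi-1$, and write $\mathcal K\psi(y)=(2\pi)^{-1}\int e^{-iuy}K(\delta_nu)\psi(u)\,du$. Then
\[
\mathcal Kr(y)=\frac1{Np_n}\sum_{i=1}^N\Big(W_i\,k(y-\tilde Z_i)-\E\big[W_i\,k(y-\tilde Z_i)\big]\Big)\;,\qquad k=\mathcal K\big(e^{-\F\vartheta}/\F\mu\big)\;.
\]
The functions $\zeta_\pm=\sum_{j\ge1}(\pm\vartheta)^{*j}/j!$ are bounded in $L^1$ and in $L^\infty$, uniformly in $n$. We have $k=k_0+k_0*\zeta_-$ with $k_0=\mathcal K(1/\F\mu)$. Since $\epsilon_n=o(\delta_n)$, the function $v\mapsto\F\mu(v/\delta_n)$ tends to $1$ in $C^j[-1,1]$ for every $j$. Two integrations by parts give $|k_0(z)|\le C\delta_n/(\delta_n^2+z^2)$. Hence
\[
|k(z)|\le C+C\delta_n/(\delta_n^2+z^2)\;.
\]
By \eqref{eq:mean}, the measure $\E[W_1;\tilde Z_1\in\cdot\,]$ equals $p_n(\mu+\mu*\zeta_+)$. The measure $\mu$ is supported at distance at least $a/2$ from $[a,b]$, and $\mu*\zeta_+$ has a bounded density. For $y\in[a,b]$, the variable $W_1k(y-\tilde Z_1)$ is therefore bounded by $C/\delta_n$ and has second moment at most $Cp_n/\delta_n$. Likewise $W_1e^{iu\tilde Z_1}$ is bounded and has second moment at most $Cp_n$.

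Apply Bernstein's inequality on grids of mesh $n^{-5}$ in $u$ and in $y$. On $\Omega_n$ we have $|\tilde Z_i|\le5n^2$ whenever $W_i>0$, so $r$ and $\mathcal Kr$ are $Cn^3$-Lipschitz. In view of \eqref{eq:eff}, there is an event contained in $\Omega_n$, of probability at least $1-C/n$, on which
\begin{equation}\label{eq:dev}
\sup_{|u|\le1/\delta_n}|r(u)|^2\le\frac{C\log n}{Np_n}\;,\qquad
\sup_{y\in[a,b]}|\mathcal Kr(y)|^2\le\frac{C\log n}{Np_n\delta_n}\;.
\end{equation}

\paragraph{Conclusion.} On this event $\hat\varphi_n/p_n$ is uniformly close to $1$, and
\[
\Log\hat\varphi_n=\F\vartheta+\big(\log p_n+\Log\F\mu\big)+r+O\big(|r|^2+n^{-5}/p_n\big)\;.
\]
We apply $\mathcal K$ and evaluate on $[a,b]$. The first term gives $\vartheta+O(\delta_n^s)$, because the kernel $\F^{-1}K$ has integral $1$ and all its higher moments vanish. The second gives $O(\delta_n^j\log n)$ for every $j$, by repeated integration by parts and $y\ge a$. By \eqref{eq:dev} and \eqref{eq:eff}, the other terms contribute $O(\beta^{-s}+n^{-4})=O(\delta_n^s)$.

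Dividing by $\omega$ and using \eqref{eq:omega}, we find $|\hat\theta_n-\theta|\le Cn^{1/m}\delta_n^s$ on $[a,b]$. The complementary event contributes at most $CL/n$ to the risk. This proves \eqref{eq:upper}.\qed

\subsection{Proof of Theorem~\ref{thm:main}: the lower bound}\label{sec:lower}

It is enough to treat $p=1$. If $\gs>0$, fix $\gamma\in(0,\gs)$ and $\lambda_1<\lambda$ with $\lambda_1\Gamma(\gamma)>B$. If $\gs=0$, put $\gamma=\lambda_1=0$. Let $\lambda_2=\lambda_3=(\lambda-\lambda_1)/2$ and fix $\delta\in(0,1/2)$. We show that $\mathcal R_n(1)\ge c\,\epsilon^s$ for large $n$ and for each of the choices
\begin{equation}\label{eq:eps}
\epsilon=n^{-1/(2s+1+(1-\delta)\gamma)}\qquad\text{and, if }\tau<\infty,\qquad\epsilon=\sigma_n^{1/(1-2\delta)}\;.
\end{equation}
The lower bound in \eqref{eq:main} then follows by letting $\delta\to0$ and $\gamma\to\gs$. In this subsection, $m\ge2$ is an integer such that $n\epsilon^{\delta m}\to0$.

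\paragraph{The hypotheses.} Let $\psi$ be the $m$-th derivative of a nonzero smooth function with compact support in $(0,1)$. Take $M\asymp1/\epsilon$ disjoint intervals $(y_l,y_l+\epsilon)$ in the middle third of $[a,b]$. For $\xi\in\{0,1\}^M$, put
\[
g_\xi(y)=c_0\,\epsilon^s\sum_l\xi_l\,\psi\Big(\frac{y-y_l}\epsilon\Big)\;,\qquad\theta_\xi=\theta_0+g_\xi\;,\qquad\bar\theta_\xi=\theta_0+\frac\lambda{\lambda_3}g_\xi\;.
\]
For $c_0$ small, $\theta_\xi\in\Theta(s,L)$ and $\bar\theta_\xi$ is a density bounded below by $\theta_0/2$. The $L^1$ distance between $\theta_\xi$ and $\theta_{\xi'}$ is their Hamming distance multiplied by $\Delta=c_0\|\psi\|_1\epsilon^{s+1}$. Assouad's lemma \cite[Theorem~2.12]{tsy} gives $\mathcal R_n(1)\ge M\Delta/8$, provided that the laws of $X=(X_1,\dots,X_n)$ are within $1/2$ in total variation whenever $\xi$ and $\xi'$ differ in one coordinate. We verify this condition.

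Since $\lambda\theta_\xi=\lambda_1\theta_0+\lambda_2\theta_0+\lambda_3\bar\theta_\xi$, we can split the pulses into three independent populations with intensities $\lambda_1,\lambda_2,\lambda_3$. Only the marks of the third depend on $\xi$. Writing $H(t)=(h(j-t))_{1\le j\le n}$, we have
\[
X=V+\sum_{\text{population 3}}Y_kH(T_k)\;,\qquad V=V_1+V_2+\sigma_n\varepsilon\;,
\]
where $V_1$ and $V_2$ are the contributions of the first two populations.

If $\lambda_1>0$, let $\eta$ and $D$ be given by Theorem~\ref{thm:interp} for the intensity $\lambda_1$. Generate the times of the first population by adding to the points of a Poisson process $\mathcal S$ independent displacements, with a smooth density supported in $[-\eta,\eta]$. By the displacement theorem, the result is again a Poisson process. Put $D(t)=D(\mathcal S-t)$. If $\lambda_1=0$, put $D(t)=\infty$. Let $\mathcal G$ be generated by $\mathcal S$ and the times of the other two populations.

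For the second population, let $\Sigma=\sum_kH(T_k)H(T_k)^\top$, with pseudo-inverse $\Sigma^+$. Put $\Pi(t)=H(t)^\top\Sigma^+H(t)$ if $H(t)$ lies in the range of $\Sigma$, and $\Pi(t)=\infty$ otherwise. Finally, set
\[
d(t)=\min\big\{D(t),\ \Pi(t)^{1/2},\ |H(t)|/\sigma_n\big\}\;,
\]
where the last entry is omitted if $\sigma_n=0$.

\paragraph{The background hides a pulse.} Let $F$ be a smooth function on $\R^n$, bounded together with each of its derivatives. We claim that
\begin{equation}\label{eq:mask}
\Big|\E\big[(\partial_{H(t)}^mF)(V)\mid\mathcal G\big]\Big|\le C\,d(t)^m\,\|F\|_\infty\;,
\end{equation}
where $\partial_{H(t)}$ is the directional derivative. The three summands of $V$ are independent given $\mathcal G$. It suffices to prove the bound for each summand, with the corresponding entry of the minimum. For $\sigma_n\varepsilon$ it is Gaussian integration by parts.

For $V_2$, suppose that $\Pi(t)<\infty$ and put $e_k=H(T_k)^\top\Sigma^+H(t)$. This sequence is summable, with $\sum e_kH(T_k)=H(t)$ and $\sum e_k^2=\Pi(t)$. Thus $(\partial^m_{H(t)}F)(V_2)=(\sum_ke_k\partial_{Y_k})^m[F(V_2)]$. Integrating by parts in the marks, its conditional mean equals that of
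\[
(-1)^mF(V_2)\sum_{|\alpha|=m}\binom m\alpha e^\alpha\prod_k\frac{\theta_0^{(\alpha_k)}}{\theta_0}(Y_k)\;,
\]
where $\alpha$ is a multi-index. For $j\ge1$, the variable $(\theta_0^{(j)}/\theta_0)(Y_k)$ is centred and square integrable. Terms whose multi-indices have different supports are therefore orthogonal, and at most $2^m$ multi-indices share a support. The sum has second moment at most $C\sum_\alpha e^{2\alpha}\le C\,\Pi(t)^m$, as required.

For $V_1$ we integrate by parts in both marks and times, as in the Malliavin calculus for jump processes \cite{bbm}. Suppose that $D(t)<\infty$. Apply \eqref{eq:interp} to $\mathcal S-t$ and to the functions $h(j-t-\cdot)\in\B_{\pi B}$. If $(T_k,Y_k)$ is the pulse issued from the selected point $t+s_k$, we obtain
\[
H(t)=\sum_k\big(c_kH(T_k)+\bar c_kH'(T_k)\big)\;,
\]
with coefficients evaluated at $\mathbf t=(T_k-t)$. Consider the vector field
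\[
\sum_k\Big(c_k\,\partial_{Y_k}+\frac{\bar c_k}{Y_k}\,\partial_{T_k}\Big)=:\sum_iv_i\,\partial_i\;,
\]
where $i$ runs over the selected marks and times, and $k(i)$ denotes the pulse to which $i$ belongs. This field maps $V_1$ to the constant vector $H(t)$. Consequently
\begin{equation}\label{eq:iterate}
(\partial^m_{H(t)}F)(V_1)=\sum_{i_1,\dots,i_m}v_{i_1}\partial_{i_1}\cdots v_{i_m}\partial_{i_m}[F(V_1)]\;.
\end{equation}
By Cauchy's estimates and $Y_k\ge a$, all partial derivatives of $v_i$ of order at most $m$ are bounded by $CD(t)e^{-|s_{k(i)}|^{1/2}}$. Those of $F(V_1)$ are bounded uniformly in the indices, for fixed $n$ and $F$. This justifies the termwise differentiation in \eqref{eq:iterate}.

Each term of \eqref{eq:iterate} differentiates at most $m$ coordinates. Given $\mathcal G$, these coordinates are independent of each other and of the rest, and their densities are translates of two fixed smooth, compactly supported functions. After $m$ integrations by parts, the conditional mean of the term is at most $C\|F\|_\infty\prod_{j\le m}\big(D(t)e^{-|s_{k(i_j)}|^{1/2}}\big)$ in absolute value. Since the $s_k$ are separated, the sum of these bounds is at most $CD(t)^m\|F\|_\infty$. This proves \eqref{eq:mask}.

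\paragraph{Few pulses are exposed.} Infinitely many pulses influence the data. The second population reduces their effective number to $O(n)$, by a leverage argument similar to that of \cite{clmmps}. We have
\[
\sum_kH(T_k)^\top\Sigma^+H(T_k)=\operatorname{rank}\Sigma\le n\;,\qquad
H(t)^\top\big(\Sigma+H(t)H(t)^\top\big)^+H(t)=\frac{\Pi(t)}{1+\Pi(t)}\;,
\]
the last ratio being $1$ if $\Pi(t)=\infty$. Mecke's formula \cite[Theorem~4.1]{lp} states that $\E\sum_{t\in\mathcal T}\phi(t,\mathcal T)=\lambda_2\int\E\,\phi(t,\mathcal T\cup\{t\})\,dt$ for $\phi\ge0$ and a Poisson process $\mathcal T$ of intensity $\lambda_2$. It yields
\begin{equation}\label{eq:lev}
\E\int_\R\min(1,\Pi(t))\,dt\le2n/\lambda_2\;.
\end{equation}

Call a pulse of the third population at time $t$ \emph{exposed} if $d(t)>\epsilon^{\delta-1}$, and \emph{hidden} otherwise. This classification is $\mathcal G$-measurable. Let $N_e$ be the number of exposed pulses. The variables $D(t)$ and $\Pi(t)$ are independent, and the law of $D(t)$ does not depend on $t$. By Markov's inequality and \eqref{eq:lev},
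\[
\E N_e\le\lambda_3\int\PP\big(D(t)>\epsilon^{\delta-1}\big)\,\PP\big(\Pi(t)>1\big)\,dt\le Cn\,\epsilon^{(1-\delta)\gamma}\;.
\]
For the first choice in \eqref{eq:eps}, this gives $\epsilon^{2s+1}\E N_e\le C$. For the second, $d(t)\le C\epsilon^{2\delta-1}$ because $|H(t)|$ is bounded uniformly in $t$ and $n$. Then $N_e=0$ for large $n$.

In both cases a hidden pulse satisfies $(\epsilon d(t))^m\le\epsilon^{\delta m}\min(1,\Pi(t))$. Hence, by \eqref{eq:lev},
\begin{equation}\label{eq:hidden}
\E\sum_{\text{hidden}}\big(\epsilon\,d(T_k)\big)^m\le Cn\epsilon^{\delta m}\longrightarrow0\;.
\end{equation}

\paragraph{Conclusion.} Let $\xi$ and $\xi'$ differ in one coordinate, and let $F$ be as above with $\|F\|_\infty\le1$. Given $\mathcal G$, change the densities of the hidden marks from $\bar\theta_\xi$ to $\bar\theta_{\xi'}$, one at a time. The difference of these densities is a multiple of $\psi((y-y_l)/\epsilon)$, which is an $m$-th derivative. Integrate by parts $m$ times in the mark being changed, and apply \eqref{eq:mask} to translates of $F$. The change at time $t$ then alters $\E[F(X)\mid\mathcal G]$ by at most $C(\epsilon d(t))^m$. We may pass to infinitely many changes, because $\sum_k|H(T_k)|<\infty$, the marks are bounded and $F$ is Lipschitz.

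Next change all exposed marks at once. The squared Hellinger distance between $\bar\theta_\xi$ and $\bar\theta_{\xi'}$ is at most $Cc_0^2\epsilon^{2s+1}$. It is subadditive over products, so this step alters the conditional mean by at most $Cc_0(\epsilon^{2s+1}N_e)^{1/2}$. Taking expectations and using \eqref{eq:hidden}, we obtain
\[
|\E_{\theta_\xi}F(X)-\E_{\theta_{\xi'}}F(X)|\le Cc_0+o(1)\;,
\]
uniformly in $F$, $\xi$ and $\xi'$, with $C$ independent of $c_0$. The supremum of the left side over $F$ is twice the total variation distance. For $c_0$ small and $n$ large, that distance is at most $1/2$, and the proof is complete.\qed

\appendix
\section{A useful lemma}

The replacement of a density by a sequence of zeros is classical in the theory of entire functions, see \cite{koosis}. We need the following uniform version.

\begin{lemma}\label{lem:atom}
Let $\nu\ge0$ be bounded and measurable, and let $\eta>0$. Let $(s_k)$ be a real sequence with exactly $n_A(\nu)$ terms in each block $A$ and no term in $(-\eta,\eta)$. Then there is $\alpha\in\R$ such that the entire function $Q(z)=e^{\alpha z}\prod_k(1-z/s_k)e^{z/s_k}$ satisfies
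\[
\big|2\log|Q(z)|-U\nu(z)\big|\le C|z|^{2/3}\;,\qquad|\im z|\ge1\;,
\]
where $C$ depends only on $\|\nu\|_\infty$ and $\eta$.
\end{lemma}
\begin{proof}
The product converges, since $\sum s_k^{-2}<\infty$. Let $\Delta$ be the primitive of the measure $2\sum_k\delta_{s_k}-\nu(t)\,dt$ that vanishes at $0$. By \eqref{eq:round}, the mass of this measure on any union of consecutive blocks starting from $0$ is at most $2$ in absolute value. The block containing $t$ has length at most $2|t|^{1/2}+1$, and there is no atom in $(-\eta,\eta)$. Hence $|\Delta(t)|\le C|t|^{1/2}$ on $\R$. Integration by parts gives
\[
2\sum_kk_z(s_k)-U\nu(z)=-\int\Delta(t)\re\frac z{t(t-z)}\,dt-\re z\int\Delta(t)\frac{1-t^2}{(1+t^2)^2}\,dt\;.
\]
The last term is a real multiple of $\re z$. So is the difference between $\sum_kk_z(s_k)$ and the logarithm of the modulus of $\prod_k(1-z/s_k)e^{z/s_k}$. Both are absorbed by the choice of $\alpha$. Splitting the remaining integral at $|t|=|z|/2$ and $|t|=2|z|$, we bound it for $|\im z|\ge1$ by
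\[
C\int\frac{|z|\,dt}{|t|^{1/2}|t-z|}\le C|z|^{1/2}\log(2+|z|)\le C|z|^{2/3}\;.\qedhere
\]
\end{proof}

\end{document}
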